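# A Note on the Lattice of Clauses: Sublattices, Laws and Symmetries

Claude

*Autonomous unpublished manuscript*

Plotkin (1970) showed that any two clauses have a least generalization. Clauses ordered by subsumption therefore form, up to equivalence, a lattice $\mathbf S$, whose meet $\sqcap$ is least generalization and whose join $\sqcup$ is union. He closed with three facts about $\mathbf S$: it fails the modular law, it has an infinite ascending chain, and it has an infinite descending chain. This leaves open which laws the two operations do obey, and which lattices can be built with them.

The difficulty can be seen in the relation

$$\{P(x),Q(x)\}\leqslant\{P(a)\}\sqcup\{Q(a)\}.$$

The clause on the left is in one piece and subsumes neither clause on the right. It falls apart when $x$ is replaced by $a$. Each step of this kind uses up a variable, so there can be only finitely many in succession. Our main result is that, for finitely presented lattices, this is the only constraint. We prove the following.

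*1.* In any language, if a clause subsumes some combination of given examples under $\sqcap$ and $\sqcup$, then there is a least such combination in the free lattice, and it can be computed. In the terminology of McKenzie (1972), every finitely generated sublattice of $\mathbf S$ is *lower bounded*.

*2.* If the language has a constant and a predicate letter of degree at least two, then **a finitely presented lattice embeds in $\mathbf S$ iff it is lower bounded**. This determines the finite sublattices. It also shows that $\mathbf S$ contains the finitely generated free lattices, and so satisfies no non-trivial lattice identity.

*3.* For the same languages, the universal sentences true in $\mathbf S$ are those true in all finite lower bounded lattices, and they form a decidable set.

*4.* Suppose in addition that the language is effectively given, with infinitely many constants and no predicate letter of degree zero. Then the only automorphisms of $\mathbf S$ come from permuting symbols and argument places, and every invariant arithmetical relation is definable from subsumption alone.

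Nienhuys-Cheng and de Wolf (1996) survey the existence of meets and joins in the usual generality orders. For clauses whose arguments are all variables, $\mathbf S$ is the homomorphism lattice of finite structures. This is distributive, although it contains every countable partial order (see Hell and Nešetřil 2004). Allowing constants gives the lattice used in the study of conjunctive queries (ten Cate 2020), and *1*–*3* apply to it.

The closest precedents we know for *2* are the theorems of Repnitskii (1993) and Adaricheva (1996), which represent finite lower bounded lattices by subsemigroups and subsemilattices. Our test clauses imitate Whitman's (1941) procedure for free lattices. The form of *4* follows Ježek's (1982) work on equational theories; Kunos (2018) and Wires (2019) study definability in other orders.

## PRELIMINARIES

A clause is a finite set of literals. The empty clause and tautologies are allowed. A constant is a function letter of degree zero, and a *signed letter* is a predicate letter with or without negation. We write $C\leqslant D$ when $C\sigma\subseteq D$ for some substitution $\sigma$, and $C\sim D$ when each subsumes the other.

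$C\sqcup D$ is the union of $C$ and $D$ after their variables have been renamed apart. For terms $s=f(s_1,\ldots,s_k)$ and $t=f(t_1,\ldots,t_k)$, put $\langle s,t\rangle=f(\langle s_1,t_1\rangle,\ldots,\langle s_k,t_k\rangle)$. For any other pair, $\langle s,t\rangle$ is a new variable belonging to that pair. Then $C\sqcap D$ consists of the literals $R(\langle s_1,t_1\rangle,\ldots,\langle s_k,t_k\rangle)$, where $R$ is a signed letter, $R(s_1,\ldots,s_k)\in C$ and $R(t_1,\ldots,t_k)\in D$. These clauses represent the join and the meet (Plotkin 1970). We leave them unreduced.

The *components* of a clause are its classes of literals under the equivalence generated by having a variable in common. A clause is the join of its components, and is *connected* if it has exactly one.

A *polynomial* is an expression built from $g_1,\ldots,g_n$ by $\wedge$ and $\vee$. Polynomials, identified when they agree in every lattice, form the free lattice. Given clauses $E_1,\ldots,E_n$, we write $w(E)$ for the result of evaluating $w$ on them with $\sqcap$ and $\sqcup$.

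A lattice generated by $p_1,\ldots,p_n$ is *lower bounded* if, for each element $c$, the polynomials $w$ with $c\leqslant w(p_1,\ldots,p_n)$ have a least member in the free lattice. This does not depend on the generators. A lattice is *finitely presented* if it is given by finitely many generators and equations, as every finite lattice is.

A *rule system* is a finite list $J$ together with some rules $S\Rightarrow j$, where $S$ is a set of members of $J$ earlier than $j$. The subsets of $J$ closed under the rules form a lattice. The meet is intersection and the join is the closure of the union.

Let $\Lambda$ be a sublattice of $\Lambda'$. A finite list $J$ of elements of $\Lambda'$ is *graded over* $\Lambda$ if it has the following property.

> If $c\in J$, $p,q\in\Lambda$ and $c\leqslant p\vee q$, but $c\nleqslant p$ and $c\nleqslant q$, then $c\leqslant\bigvee S$ for some set $S$ of earlier members of $J$, each below $p$ or below $q$.

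Give such a list all the rules $S\Rightarrow c$ in which $S$ is non-empty, $S$ precedes $c$, and $c\leqslant\bigvee S$. Then

$$h(p)=\{c\in J\mid c\leqslant p\}\tag{1}$$

is a homomorphism from $\Lambda$ to the closed sets. Indeed, $h(p)$ is closed, $h$ preserves meets, and the stated property puts $h(p\vee q)$ in the closure of $h(p)\cup h(q)$.

We use one result from lattice theory in the main proof: *every finite subset of a finitely generated lower bounded lattice $\Lambda$ is contained in a list of elements of $\Lambda$ which is graded over $\Lambda$.* This is the criterion of Jónsson and Nation (1977). The list can be taken to be one of the finite sets $D_k(\Lambda)$ of Freese, Ježek and Nation (1995, chapter II), whose union is $\Lambda$.

## COMBINATIONS

*Theorem* 1

Let $E_1,\ldots,E_n$ and $C$ be clauses in any language. The set of polynomials $w$ with $C\leqslant w(E)$ is empty or has a least member. Hence every finitely generated sublattice of $\mathbf S$ is lower bounded.

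If $C$ is empty, the least member is $g_1\wedge\ldots\wedge g_n$. Otherwise it is found as follows.

*1.* Let $G$ be the set of ground terms occurring in the $E_i$, subterms included. A *grounding* of a clause is a substitution which replaces one or more of its variables by members of $G$ and leaves the others alone.

*2.* Let $J$ be the least set which contains the components of $C$, and which contains the components of $K\gamma$ whenever $K\in J$ and $\gamma$ is a grounding of $K$. List $J$ in order of increasing number of variables.

*3.* For each $K$ in turn, let $\beta(K)$ be the meet of the following polynomials: the $g_i$ with $K\leqslant E_i$; and, for each grounding $\gamma$, the join of the $\beta(K')$ over the components $K'$ of $K\gamma$, provided these are all defined. If there are no such polynomials, $\beta(K)$ is undefined.

*4.* Return the join of the $\beta(K)$ over the components of $C$. If one of these is undefined, the set is empty.

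*Example.* Take $E_1=\{P(a)\}$, $E_2=\{Q(a)\}$, $E_3=\{P(b),Q(b)\}$ and $C=\{P(x),Q(x)\}$. The ground literals $P(a),Q(a),P(b),Q(b)$ receive $g_1,g_2,g_3,g_3$, and the answer simplifies to $g_3\wedge(g_1\vee g_2)$.

*Proof.* $J$ is finite, since $G$ is finite and a grounding lowers the number of variables. As $K\leqslant K\gamma$, induction along the list gives $K\leqslant\beta(K)(E)$ whenever $\beta(K)$ is defined.

Conversely, suppose that $K\in J$ and $K\leqslant w(E)$. We show by induction on $w$ that $\beta(K)$ is defined and below $w$. This is immediate when $w$ is a generator or a meet.

Let $w=u\vee v$. If $K$ subsumes $u(E)$ or $v(E)$, the induction hypothesis applies. Otherwise lemma 1.1 gives a grounding $\gamma$ such that every component $K'$ of $K\gamma$ subsumes one of them. Each $\beta(K')$ is then below $w$, and hence so is $\beta(K)$. The theorem follows because $C$ is the join of its components.

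*Lemma* 1.1

Let $K$ be connected, $A=u(E)$ and $B=v(E)$. If $K\leqslant A\sqcup B$, but $K\nleqslant A$ and $K\nleqslant B$, then $K$ has a grounding $\gamma$ such that every component of $K\gamma$ subsumes $A$ or $B$.

*Proof.* A term $\langle s,t\rangle$ is ground only when it equals both $s$ and $t$. So every ground term of $A$ or $B$ is in $G$.

Let $K\sigma\subseteq A\sqcup B$, and let $\gamma$ be the restriction of $\sigma$ to those variables of $K$ which it makes ground. If two literals of $K\gamma$ share a variable, so do their images under $\sigma$, and these images lie on the same side of the union. Thus each component of $K\gamma$ subsumes $A$ or $B$. Finally $\gamma$ is not empty, for otherwise $K$ would be such a component. ∎

The lemma shows that $J$ is graded over the sublattice generated by the $E_i$. If the language has no constants, there are no groundings. A connected clause below a join is then below one of its arguments, and $\mathbf S$ is distributive. So the constant in the next theorem is needed.

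## SUBLATTICES

*Theorem* 2

Suppose that the language has a constant $a$ and a predicate letter of degree at least two. A finitely presented lattice is isomorphic to a sublattice of $\mathbf S$ iff it is lower bounded. The embedding need use no other predicate or function letter.

*Proof.* Theorem 1 gives necessity. For sufficiency we first allow auxiliary predicate letters of any degree. A clause in these letters is *plain* if its literals are positive and each argument is a variable or $a$.

Lemma 2.1 represents a rule system by plain clauses. This yields a finite approximation to the given lattice. Lemma 2.2 extends the approximation to an embedding, and lemma 2.3 removes the auxiliary letters.

The first two lemmas use the same device. Let $C$ be plain, and let $y$ be $a$ or a variable not in $C$. The *block* $C[y]$, with *root* $y$, is obtained by replacing $a$ by $y$ and giving every literal $y$ as an extra first argument. The other variables of a block are always taken to be new.

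If $y$ is a variable, or $y=y'=a$, then some substitution takes $y$ to $y'$ and $C[y]$ into $D[y']$ iff $C\leqslant D$. Also, up to the names of variables,

$$C[y]\sqcap D[y']=(C\sqcap D)[\langle y,y'\rangle],\qquad C[a]\sqcup D[a]=(C\sqcup D)[a].$$

Suppose that $q\mapsto E_q$ is a lattice homomorphism into the plain clauses, taken up to equivalence. We shall build clauses with one block $E_q[y]$ at each root $y$, and with further literals which have new predicate letters and only roots as arguments. We call $q$ the *value* $|y|$ of the root.

A subsumption between such clauses takes the block at a root into the block at the image of that root. In the meet of two such clauses, different pairs of blocks have no variable in common. So, to map that meet into a third such clause, it is enough to do three things: send $\langle a,a\rangle=a$ to $a$; send every other pair of roots $\langle y,y'\rangle$ to a root of value at least $|y|\wedge|y'|$; and check the further literals.

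*Lemma* 2.1

The lattice of closed sets of a rule system embeds in the lattice of plain clauses.

*Proof.* We use induction on the length of the list, taking the empty clause for the empty list. Let $j$ be the last member, and write $U'=U\setminus\{j\}$. Since $j$ occurs in no premise, $U\mapsto U'$ is a homomorphism to the closed sets of the shorter system. Let $E$ embed those closed sets. Let $S_1,\ldots,S_r$ be the closures, in the shorter system, of the premises of the rules for $j$.

For each $m$ and each $W\subseteq S_m$ closed in the shorter system, take a root $y_{mW}$ of value $W$. With a new letter $Q$, form all the literals $Q(t_1,\ldots,t_r)$ in which $t_m$ is $a$ or one of the $y_{mW}$. Call $Q(y_{1S_1},\ldots,y_{rS_r})$ *critical*. When $r=0$ it is the only such literal.

Let $Z_1$ consist of these blocks and literals, and let $Z_0$ be $Z_1$ without the critical literal. Put

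$$e(U)=\begin{cases}E_{U'}[a]\cup Z_1&\text{if }j\in U,\\ E_{U'}[a]\cup Z_0&\text{if }j\notin U.\end{cases}$$

This map is monotone. Call a $Q$-literal *full* if the value of its $m$th argument includes $S_m$, for every $m$. Then $e(U)$ has a full literal iff $j\in U$. For a full literal either is critical or has $a$ in some place $m$, and in the second case $S_m\subseteq U'$.

Suppose that $e(U)\leqslant e(V)$. The blocks at $a$ give $U'\subseteq V'$. Values can only increase, so a full literal goes to a full literal. Hence $U\subseteq V$.

For joins, the only case to check is that $j$ belongs to $U\vee V$ but to neither $U$ nor $V$. Then $S_m\subseteq U'\vee V'$ for some $m$. Sending $y_{mS_m}$ to $a$ shows that $Z_1\leqslant Z_0\sqcup E_{S_m}[a]$. So $e(U\vee V)\leqslant e(U)\sqcup e(V)$.

For meets, any pair of roots other than $\langle a,a\rangle$ has a member $y_{mW}$. Choose one, and send the pair to $y_{mW^*}$, where $W^*$ is the intersection of the two values. Each $Q$-literal of $e(U)\sqcap e(V)$ then goes to a literal of $Z_1$. It goes to the critical literal only if it came from two full literals, in which case $j\in U\cap V$. So $e(U)\sqcap e(V)\leqslant e(U\cap V)$.

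*Lemma* 2.2

A finitely presented lower bounded lattice $\Lambda$ embeds in the lattice of plain clauses over finitely many letters of positive degree.

*Proof.* Choose a finite set $\Pi\subseteq\Lambda$ closed under meets. Let it contain the generators, the greatest element, and the values of all subexpressions of the defining equations.

Extend $\Pi$ to a graded list, and compose (1) with the embedding of lemma 2.1. This gives a homomorphism $q\mapsto E_q$, with finitely many values, such that

$$E_p\leqslant E_q\quad\text{iff}\quad p\leqslant q\qquad(p\in\Pi,\ q\in\Lambda).\tag{2}$$

For each $q\in\Pi$ take two roots $y_q,z_q$ of value $q$. For $p,p'\in\Pi$ take a new letter $N_{pp'}$ of degree four. Call $N_{pp'}(s_0,s_1,s_2,s_3)$ *sound* if

$$|s_1|\geqslant p\ \text{ and }\ |s_2|\geqslant p'\quad\text{imply}\quad|s_0|\geqslant|s_3|\wedge p\wedge p'.$$

Let $B$ consist of the blocks at the $y_q$ and $z_q$, together with literals of two kinds:

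(a) all sound literals whose four arguments are among the $y_q$;

(b) all literals $N_{pp'}(a,s_1,s_2,s_3)$ in which each of $s_1,s_2$ is $a$ or a $y_q$, and $s_3$ is $a$ or a $z_q$ with $q\leqslant p\wedge p'$, subject to one restriction: if none of $s_1,s_2,s_3$ is $a$, then $|s_1|\ngeqslant p$ or $|s_2|\ngeqslant p'$.

For $r\in\Pi$ put $X_r=B\cup E_r[a]$. Whatever value $r$ this gives to $a$, the literals (b) are sound.

*The defining equations hold.* The map $r\mapsto X_r$ is monotone, and $X_q\sqcup X_{q'}\sim X_{q\vee q'}$ whenever $q\vee q'\in\Pi$. Now let $r=q\wedge q'$. To map $X_q\sqcap X_{q'}$ into $X_r$, consider a pair of roots whose values have meet $d$. If either is one of the $y$'s, send the pair to $y_d$. Otherwise send it to $a$ if $d\leqslant r$, and to $z_d$ if not.

Soundness is preserved by taking meets of values place by place. A pair of literals, at least one of kind (a), therefore goes to a literal of kind (a).

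Consider two literals of kind (b). Their image begins with $a$, and each of its middle arguments is $a$ or one of the $y$'s. If it ends with $a$, it is of kind (b). Otherwise it ends with some $z_d$, where $d\leqslant p\wedge p'$ and $d\nleqslant r$. Soundness then gives $|s_1|\ngeqslant p$ or $|s_2|\ngeqslant p'$, so it is again of kind (b). Hence $X_q\sqcap X_{q'}\sim X_r$.

It follows that sending each generator $p$ to $X_p$ defines a homomorphism $w\mapsto w(X)$ on $\Lambda$. From now on we also write $w$ for the value of a polynomial in $\Lambda$.

*Test clauses.* To prove that the homomorphism is injective, we define an element $\bar w\in\Pi$ and a clause $T_w(y)$ for each polynomial $w$.

- If $w$ is a generator $p$, then $\bar w=p$ and $T_w(y)=E_p[y]$.
- If $w=u\vee v$, then $\bar w$ is the least member of $\Pi$ above $\bar u$ and $\bar v$, and $T_w(y)=T_u(y)\cup T_v(y)$, the two parts sharing only $y$.
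- If $w=u\wedge v$, then $\bar w=\bar u\wedge\bar v$ and, with new roots $y',y'',z$,

$$T_w(y)=\{N_{\bar u\bar v}(y,y',y'',z)\}\cup T_u(y')\cup T_v(y'')\cup E_{\bar w}[z].$$

We have $w\leqslant\bar w$ in $\Lambda$. Three further facts are needed.

(i) *If $\bar w\leqslant q$, then $T_w(y)$ maps into $B$ with $y$ going to $y_q$. If it maps into some $X_r$ with $y$ going to $y_q$, then $\bar w\leqslant q$.*

We use induction on $w$. For generators this is (2), and for joins it is immediate. For a meet with $\bar w\leqslant q$, send $y',y'',z$ to $y_{\bar u},y_{\bar v},y_{\bar w}$. Conversely, the image of the displayed $N$-literal must be of kind (a). By induction and (2), its last three arguments have values at least $\bar u,\bar v,\bar w$. Soundness gives $q\geqslant\bar w$.

(ii) $T_w(a)\leqslant w(X)$.

Again only $w=u\wedge v$ needs attention. Replace $y'$ by $a$. The result is the union of $T_u(a)$ and a remainder which has no variable in common with it. By induction $T_u(a)\leqslant u(X)$.

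The remainder maps into $B$, by (i), when $y''$ goes to $y_{\bar v}$ and $z$ to $z_{\bar w}$. Also $B\leqslant u(X)$, because $B$ is below every $X_p$. Thus $T_w(a)\leqslant u(X)$, and by symmetry $T_w(a)\leqslant v(X)$.

(iii) *If $T_w(a)\leqslant w'(X)$, then $w\leqslant w'$ in $\Lambda$.*

The block literals of $w'(X)$ with first argument $a$ form a clause equivalent to $E_{w'}[a]$, since selecting them commutes with $\sqcap$ and $\sqcup$. So (2) gives

$$E_p[a]\leqslant w'(X)\quad\text{implies}\quad p\leqslant w'\qquad(p\in\Pi).\tag{3}$$

Also, an $N$-literal of $w'(X)$ which does not begin with $a$ does not contain $a$. This holds in each $X_p$ and is preserved by both operations.

We now use induction on the total length of $w$ and $w'$. If $w$ is a generator, use (3). If $w$ is a join or $w'$ is a meet, apply the induction hypothesis twice.

There remains $w=u\wedge v$, with $w'$ a generator or a join. If the subsuming substitution sends $y'$ or $y''$ to $a$, then by induction $u\leqslant w'$ or $v\leqslant w'$. If it sends $z$ to $a$, then $\bar w\leqslant w'$ by (3). In each case $w\leqslant w'$.

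Suppose that it sends all three to variables. Then $w'$ is not a generator, for (i) would contradict the restriction in (b). So $w'=w_1\vee w_2$. Descending through the $N$-literals of $T_w(a)$, we find that every root other than $a$ goes to a variable. The top literal contains $y',y'',z$, each deeper root occurs in an $N$-literal beginning with the root above it, and each block literal begins with one of these roots. The image of $T_w(a)$ is therefore connected. It lies in $w_1(X)$ or in $w_2(X)$, and the induction hypothesis applies.

By (ii) and (iii), $w(X)\leqslant w'(X)$ implies $w\leqslant w'$. So the homomorphism is an embedding.

*Lemma* 2.3

The lattice of plain clauses over finitely many letters of positive degree embeds in $\mathbf S$, using only $a$ and one predicate letter $P$ of degree at least two.

*Proof.* We adapt the usual replacement of edges by paths (see Hell and Nešetřil 2004) so that it preserves meets.

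First replace each literal $R(t_1,\ldots,t_k)$ by $R_1(z,t_1),\ldots,R_k(z,t_k)$, with $z$ new. This preserves and reflects $\leqslant$, and commutes with $\sqcap$ and $\sqcup$. We may thus suppose that all letters are binary, and that first arguments are variables which never occur as second arguments.

Give the letters distinct sequences of signs, all of one length $l\geqslant2$. Replace $R(z,t)$ by a path $z=x_0,x_1,\ldots,x_l=t$ of literals $\pm P(x_{i-1},x_i)$, carrying the signs of $R$. Any further places of $P$ are filled with $a$ and ignored below.

A *fringe* is a path of length $l-1$ carrying both signs at each step. Attach a new fringe leading out of each $z$, one leading into each $t$, and one leading into $a$. Add one isolated fringe. Call the result $C^*$. Its terms lie on levels $0,\ldots,l$, with the isolated fringe starting at level $0$.

Only the paths replacing literals have length $l$. Hence $C\leqslant D$ iff $C^*\leqslant D^*$. Duplicate fringes can be identified, so $(C\sqcup D)^*\sim C^*\sqcup D^*$. It remains to map $C^*\sqcap D^*$ into $(C\sqcap D)^*$.

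The difference between the levels of the two members of a pair is constant along literals. A part on which this difference is a fixed non-zero number avoids $a$ and spans at most $l-1$ steps. It maps into the isolated fringe.

The part with difference zero consists of paths which meet only at levels $0$ and $l$. Those of length $l$ are exactly the paths replacing the literals of $C\sqcap D$. A shorter maximal path touches at most one of those two levels. If it does so at $a$ or at a term of $C\sqcap D$, map it into the fringe there. The paths left over form pieces which avoid $a$ and span at most $l-1$ steps, and these too map into the isolated fringe. ∎

The fringes make $C^*$ a tautology. If two predicate letters of degree at least two are available, they can take the place of the two signs, and all the clauses are then positive.

## LAWS

A universal sentence fails in a lattice iff one of finitely many *systems* has a solution there. A system consists of conditions $p\wedge q=r$, $p\vee q=r$ and $p\nleqslant q$ on a finite set of unknowns. The systems are obtained by putting the negated sentence in disjunctive form and naming its subexpressions.

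A set $F$ of unknowns is a *filter* if it meets two requirements. For each condition $p\wedge q=r$, it contains $r$ iff it contains both $p$ and $q$. For each condition $p\vee q=r$, it contains $r$ if it contains $p$ or $q$.

*Theorem* 3

Suppose that the language has a constant and a predicate letter of degree at least two. A universal sentence without parameters holds in $\mathbf S$ iff it holds in every finite lower bounded lattice. This is decidable, since the following procedure tests whether a system has a solution in $\mathbf S$.

*1.* Start with an empty list.

*2.* Look for an unlisted filter $F$ with this property: for each condition $p\vee q=r$ with $r\in F$ and $p,q\notin F$, the intersection of the listed filters which contain $p$ or $q$ is included in $F$. An empty intersection contains every unknown.

*3.* If there is such a filter, append it and repeat stage *2*.

*4.* Otherwise stop. There is a solution iff, for each condition $p\nleqslant q$, some listed filter contains $p$ and omits $q$.

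*Proof.* Suppose that clauses $E_p$ solve a system. Form the list $J$ of theorem 1, starting from the components of all the $E_p$. The homomorphism (1) preserves the equations. It also preserves each condition $p\nleqslant q$, since some component of $E_p$ fails to subsume $E_q$. So the system has a solution in the closed sets of a rule system.

Such a lattice embeds in $\mathbf S$, by lemma 2.1, the map $C\mapsto C[a]$ and lemma 2.3. It is therefore lower bounded. Conversely, every finite lower bounded lattice embeds in $\mathbf S$ by theorem 2. This proves the first assertion, and reduces the second to solvability in rule systems.

Let closed sets $U_p$ be a solution, and put $F_j=\{p\mid j\in U_p\}$. Each $F_j$ is a filter. We show by induction on $j$ that it is in the final list.

Suppose that $p\vee q=r$ is a condition with $r\in F_j$ and $p,q\notin F_j$. Because premises precede conclusions, $j$ is in the closure of the set $S$ of earlier members of $U_p\cup U_q$. Hence $\bigcap_{i\in S}F_i\subseteq F_j$. These $F_i$ are listed, and each contains $p$ or $q$. So the procedure cannot stop without $F_j$. The test at stage *4* therefore succeeds.

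Now suppose that the test succeeds. Make the list into a rule system by taking $S\Rightarrow F$ whenever $S$ precedes $F$ and $\bigcap S\subseteq F$. Let $U_p$ be the set of listed filters containing $p$, which is closed. The meet conditions hold by the definition of a filter. For a join condition, that definition gives $U_p\cup U_q\subseteq U_r$, and stage *2* puts every other member of $U_r$ in the closure of $U_p\cup U_q$. Stage *4* gives the remaining conditions. ∎

## SYMMETRIES

A *renaming* permutes the signed letters and the function letters, preserving degrees, and permutes the argument places of each letter. It need not treat $P$ and $\bar P$ alike. Different renamings induce different automorphisms of $\mathbf S$.

A relation on $\mathbf S$ is *arithmetical* if the corresponding relation on Gödel numbers of clauses is definable in first-order arithmetic.

*Theorem* 4

Suppose that the language is effectively given, has infinitely many constants, has a predicate letter of degree at least two, and has none of degree zero.

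*1.* Every automorphism of $\mathbf S$ is induced by a renaming.

*2.* A relation is first-order definable in $(\mathbf S,\leqslant)$ without parameters iff it is arithmetical and invariant under renamings.

*Proof.* Lemma 4.1 recovers the ground clauses from the order, and lemma 4.2 recovers their syntax. We then pass from ground clauses to arbitrary ones.

*Lemma* 4.1

The unit clauses, the ground literals and the ground clauses are definable. Moreover, $C\leqslant D$ iff every ground clause above $D$ is above $C$.

*Proof.* Let $\theta$ replace the variables of $D$ by distinct constants occurring in neither $C$ nor $D$. Then $C\leqslant D\theta$ iff $C\leqslant D$. This gives the last assertion.

A unit clause below a join is below one of its arguments. Conversely, let a non-empty clause $D$ have this property. It is below the join of the literals of $D\theta$, hence below one of them, and hence below one of its own literals. So it is equivalent to a unit.

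The ground literals are the maximal units. A clause is equivalent to a ground clause iff it is the least upper bound of the ground literals below it.

A *place* will mean an argument place of a signed letter. A *selector* is the partial function taking a ground term $f(t_1,\ldots,t_n)$ to $t_k$, for some fixed $f$ and $k$.

*Lemma* 4.2

The signed letters, places, constants, ground terms and selectors can be interpreted in $\mathbf S$ without parameters. So can the argument of a ground literal at a place, and the application of a selector to a term.

*Proof.* The signed letters correspond to the minimal units. Among units, a cover of a literal is obtained by identifying two variables, or by replacing one variable with a function letter applied to new variables (Reynolds 1970). Write $\pi[f]$ for the cover of a minimal unit which has $f$ at the place $\pi$.

Say that two units *clash* if no unit is above both. Two covers of a literal without repeated variables clash iff they put different function letters at the same variable. This picks out the $\pi[f]$ and groups them by place.

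Let $L,M$ be units with different signed letters. *They have a constant in common iff some clause below $L\sqcup M$ is not the join of a clause below $L$ and a clause below $M$.* If they have no common constant, each component of a clause below $L\sqcup M$ maps into just one of them.

If they share $c$, obtain $C$ from $L\sqcup M$ by replacing $c$ with a new variable $x$. Suppose that $C\sim A\sqcup B$, with $A\leqslant L$ and $B\leqslant M$. A subsumption of $A\sqcup B$ by $C$ sends $x$ to a term occurring on both sides, and so to a ground term. Following it by a subsumption back into $C$ must fix both literals of $C$, and hence $x$. This is impossible.

We can now recognize the $\pi[c]$ with $c$ constant, and say when two of them have the same constant. If their signed letters agree, we compare each with a third having a different signed letter. We can also say which constants a unit contains.

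For $f$ of positive degree, let $\pi[f,k,c]$ be $\pi[f]$ with $c$ as the $k$th argument of $f$. These are the covers of $\pi[f]$ which contain $c$ and are above no $\pi'[c]$.

Let $K_c$ be $\pi[c]$ or $\pi[f,k,c]$. For a constant $d\neq c$, the corresponding literal $K_d$ is the cover of the same unit which contains $d$ and clashes with $K_c$. Let $\pi'$ belong to another signed letter. Then

$$(K_c\sqcup\pi'[c])\sqcap(K_d\sqcup\pi'[d])$$

consists of the two literals with one shared variable in place of $c$. For ground literals $L,M$ with the respective signed letters, this clause is below $L\sqcup M$ iff the argument of $M$ at $\pi'$ equals:

- the argument of $L$ at $\pi$, in the first case;
- the result of applying the selector $(f,k)$ to that argument, in the second.

Thus ground terms are pairs $(L,\pi)$ modulo a definable equality, where again we use a third literal if the signed letters agree. The pair is the constant $c$ iff $\pi[c]\leqslant L$. Selectors are the $\pi[f,k,c]$ modulo equality of the partial functions they define. Function letters of positive degree are the domains of the selectors.

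*Proof of 1.* An automorphism permutes the objects of lemma 4.2 and preserves their structure. Its action on places, constants and selectors is that of some renaming. By induction on terms, the two agree on ground terms, and so on ground clauses. By lemma 4.1 they agree everywhere.

*Proof of 2.* A definable relation is invariant, and it is arithmetical because subsumption is decidable. We prove the converse.

A ground clause and two places of one signed letter specify a finite binary relation on ground terms, and every such relation arises. So we can quantify over these relations. Finite sets modulo bijection then give the natural numbers. Addition is expressed by disjoint unions, and multiplication by functions with fibres of equal size.

Counting the successors of a term in a relation lets us quantify over finitely supported numberings of terms. Every finite relation between places and constants has the form $\{(\pi,c)\mid\pi[c]\leqslant C\}$. The units $\pi[f,k,c]$ code relations between selectors and constants in the same way. We can therefore also quantify over finitely supported numberings of places and selectors.

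Given ground clauses $D_1,\ldots,D_n$, their subterms form the least finite set containing their arguments and closed under selectors. Consider a numbering of their constants, and of the places and selectors of their letters. We can express that it assigns the Gödel numbers of their images under some renaming $\rho$. It must be injective, take constants to constants, and take the places or selectors of each letter onto those of one letter of the same kind. Any such finite assignment extends to a renaming.

The Gödel numbers of the renamed subterms are given by the unique numbering which satisfies the recursion along selectors. From these we define the numbers of the renamed literals, and then of $\rho D_1,\ldots,\rho D_n$.

Finally, any clauses $C_1,\ldots,C_n$ come from ground clauses $D_1,\ldots,D_n$ by replacing a finite set $V$ of constants with variables. This connection is definable: $C_i$ is the greatest clause below $D_i$ which has a ground upper bound containing no member of $V$.

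An invariant relation holds of the $C_i$ iff it holds of the $\rho C_i$. If it is arithmetical, this is an arithmetical condition on the numbers of the $\rho D_i$ and of $\rho V$. Quantifying existentially over the $D_i$, $V$ and the numbering gives the required formula. ∎

## AN EXAMPLE

For a free lattice, the construction of lemma 2.2 can be greatly simplified, and the generators can be made ground. Take distinct constants $a,b_1,b_2,b_3$, and for $i=1,2,3$ put

$$E_i=\{N(a,a,b_i),\ N(a,b_i,a),\ N(b_i,b_i,b_i),\ R_1(b_i),\ R_2(b_i),\ R_3(b_i),\ R_i(a)\}.$$

*These three clauses generate a free lattice.*

The test clauses are now

$$T_{g_i}(y)=\{R_i(y)\},\qquad T_{u\vee v}(y)=T_u(y)\cup T_v(y),$$

$$T_{u\wedge v}(y)=\{N(y,y',y'')\}\cup T_u(y')\cup T_v(y'').$$

As before, $T_w(a)\leqslant w(E)$. For a meet, replacing $y'$ by $a$ separates off $T_u(a)$, and the remainder maps into each $E_i$ with all its variables going to $b_i$.

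Next, $T_w(a)\leqslant w'(E)$ implies $w\leqslant w'$ in the free lattice, by the induction used in (iii). For a generator $w$, note that $R_i(a)\in w'(E)$ iff $g_i\leqslant w'$. For $w=u\wedge v$ and a generator $w'$, one of $y',y''$ must go to $a$.

The only new case is that $w=u\wedge v$, $w'=w_1\vee w_2$, and neither $y'$ nor $y''$ goes to $a$. Suppose that the top literal goes into $w_1(E)$, and descend through the test clause. No lower root goes to $a$. If a root goes to a variable of $w_1(E)$, the literals beginning with it go into $w_1(E)$. If it goes to a constant $b_i$ of $w_1(E)$, we can send everything below it to $b_i$, because any combination containing $b_i$ includes all of $E_i$. So $T_w(a)\leqslant w_1(E)$, and the induction continues.

Thus two ways of generalizing and uniting these three examples give equivalent clauses only when the lattice axioms force them to. The free lattice on three generators is non-modular and has infinite chains in both directions (see Freese, Ježek and Nation 1995). All three phenomena noted by Plotkin therefore occur among the combinations of three ground clauses.

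## FURTHER RESULTS

Finite lower bounded lattices are join-semidistributive (Freese, Ježek and Nation 1995). Enlarging the language does not change meets or joins. So theorem 3 gives, in every language,

$$A\sqcup B\sim A\sqcup C\quad\text{implies}\quad A\sqcup B\sim A\sqcup(B\sqcap C).$$

In particular, the five-element modular non-distributive lattice never embeds in $\mathbf S$. The dual law fails for $A=\{P(x),Q(x)\}$, $B=\{P(a),Q(y)\}$ and $C=\{P(y),Q(a)\}$.

It is decidable whether a finitely presented lattice is lower bounded (DeMeo, Mayr and Ruškuc 2020). For the languages of theorem 2, it is therefore decidable whether such a lattice embeds in $\mathbf S$.

For the languages of theorem 4, the first-order theory of $\mathbf S$ is recursively equivalent to true arithmetic, although its universal part is decidable. If there are only finitely many predicate letters, logical implication between clauses is itself definable from subsumption, with parameters. For each predicate letter $P$, take as parameters a literal $P(c_1,\ldots,c_k)$ with distinct constants, and its negation. A renaming which fixes these treats $P$ and $\bar P$ alike, and so preserves implication. Now apply theorem 4 to the closure under renamings of the tuples consisting of two clauses, the first implying the second, followed by these parameters.

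We have not characterized the finitely generated sublattices which are not finitely presented. Theorem 1 gives only a necessary condition for these. Nor does theorem 4 cover languages with finitely many constants.
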